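# Trading Depth for Padding in Random Butterfly Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random butterfly transforms (RBTs) are used in place of pivoting in dense LU factorization. Lindquist, Luszczek, and Dongarra extended them to all matrix sizes, so that the matrix need not be padded. Unfortunately, their guarantee against zero pivots needs logarithmic depth, while solvers use a constant depth. We determine how much padding restores the guarantee at a fixed depth $d$. Let $h\approx n/2^d$ be the smallest stride of the two-sided transform. With $h$ rows of identity padding, unpivoted elimination succeeds in exact arithmetic with probability 1 on every nonsingular matrix. With at most $h-2$ rows of any padding (for $h\ge3$), it fails on a permutation matrix. Furthermore, suppose that $p$ rows of a randomly perturbed identity are appended, where $2h\le p\le n$. Then every matrix of norm 1 and condition number $\kappa$ has growth at most $n^{O((n/p)\ln(C\kappa))}$ with high probability, where $C$ depends only on $d$. For padded size $2^dh$ and large $\kappa$, we construct matrices showing that no well-conditioned padding does better. The exponent is optimal up to a constant factor when $p\le n/3$, and the growth is exponential in $2h-p$, up to polynomial factors, when $h\le p<2h$.

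## 1 Introduction

Pivoting keeps Gaussian elimination accurate, but its searches and row exchanges are expensive on parallel machines. One way to avoid them is to randomize the matrix and then apply Gaussian elimination with no pivoting (GENP). The random butterfly transform (RBT) is attractive for this purpose because each of its layers costs only $O(n^2)$ operations.

The original RBT exists only for certain sizes, so the $n\times n$ matrix $A$ is usually padded with a $p\times p$ block $P$, traditionally the identity. With $B=A\oplus P$ and transforms $\mathcal U,\mathcal V$ of size $m=n+p$, the system $Ax=b$ becomes

$$(\mathcal U^TB\,\mathcal V)\,y=\mathcal U^T\begin{bmatrix}b\\0\end{bmatrix},\qquad \mathcal Vy=\begin{bmatrix}x\\0\end{bmatrix}.\tag{1}$$

This gives a solver with three steps:

1. Pad and transform the system.
2. Factor $\widehat B=\mathcal U^TB\mathcal V$ with GENP and solve for $y$.
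3. Return the first $n$ entries of $\mathcal Vy$.

Lindquist, Luszczek, and Dongarra [7] removed the padding by truncating the layers of the transform. They proved that GENP still meets no zero pivot, with probability 1, at depth about $\log_2n$. Unfortunately, this guarantee fails at the constant depths used in practice. It also does not limit element growth, which they left as an open problem.

We show that their theorem extends to every depth if enough padding is put back, and that the padding is necessary. Let $d$ be the depth and $h$ the smallest distance between two indices that the transform mixes, so that $m\le2^dh$. There are two thresholds: $p=h$ for exact arithmetic and $p\approx2h$ for element growth.

Table 1 summarizes the results for fixed $d\ge3$ and $m=2^dh$. It assumes that $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$, that $n$ and $\kappa$ are large enough in terms of $d$, and that $\|P\|,\|P^{-1}\|\le2$.

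**Table 1.** Worst-case behavior of GENP after a two-sided RBT of fixed depth.

| Size of padding | Choice of $P$ | Behavior | Result |
|---|---|---|---|
| $p<h$ | any | zero pivot | Theorem 3 |
| $p\ge h$ | identity | no zero pivot, with probability 1 | Theorem 2 |
| $h\le p\le(2-\epsilon)h$ | any | growth exponential in $n$, for fixed $\epsilon>0$ | Theorem 10 |
| $2h\le p\le n/3$ | best possible | median growth $n^{\Theta((n/p)\ln\kappa)}$ | Corollary 11 |

The upper bounds do not need $m=2^dh$ or a large $\kappa$. For example, depth 7 with $p=2\lceil n/126\rceil$ adds about 5% to the arithmetic of a large factorization. With high probability, it gives polynomial growth on every normalized matrix of bounded condition number. To our knowledge, these are the first guarantees for a constant-depth RBT that cover every nonsingular matrix. However, the exponents we prove are large, so the growth bound is only of asymptotic value.

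## 2 Previous Work

Parker [10] proved in 1995 that full-depth RBTs make every leading principal submatrix nonsingular with probability 1, when the size is a power of two. Chen et al. [4] later built butterfly preconditioners of arbitrary size for exact linear algebra, again with logarithmic depth.

Baboulin et al. [2] made the RBT practical by stopping at depth two and adding iterative refinement. However, Donfack et al. [5] found test matrices on which this depth is inaccurate. Lindquist et al. [7] traced such failures to large submatrices of low rank. They also extended Parker's theorem to their truncated, *semi-Parker* transforms and gave a $4\times4$ example on which a shallow transform breaks down. Padding appears in their work only as a cost.

Less is known about growth. Peca-Medlin and Trogdon [11] analyzed rotation-based butterflies applied to the identity and tested them on Wilkinson's matrix, but their results do not cover arbitrary inputs. For Gaussian matrices, Urschel [15] recently found the limiting distribution of the unpivoted growth, which has order $n^{3/2}$. Sankar, Spielman, and Teng [12] proved polynomial growth after adding noise to every entry of $A$. That changes the solution, whereas our noise is confined to $P$.

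The closest use of extra rows is the randomized augmentation of Pan and Zhao [9], who attach random leading rows and columns to $A$. Such a border must be at least as wide as the largest nullity of a leading block, which can be $\lfloor n/2\rfloor$. They also proved growth bounds for dense Gaussian multipliers, which cost a full matrix product to apply.

Finally, our proofs borrow several ideas. Finding a nonzero minor with prescribed row and column counts by matroid intersection is standard [6, 13]. Lemma 4 is a fractional-moment argument in the manner of Aizenman and Molchanov [1]. Lemma 5 controls a dilation by restricting a polynomial to lines, as do Nazarov, Sodin, and Volberg [8]. The change of variables in Lemma 7 is of the Kac–Rice type.

## 3 Padded Random Butterfly Transforms

Indices start at zero, and $[k]=\{0,\dots,k-1\}$. Fix a depth $d$ and a *stride* $h$, and put $q=2^d$. All matrices are real, and we assume throughout that

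$$h\le n,\qquad m=n+p\le qh.$$

For $j\in[d]$, the orthogonal layer $O_j$ pairs $i$ with $i+2^jh$ whenever $\lfloor i/(2^jh)\rfloor$ is even and $i+2^jh<m$. It applies $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to each pair and fixes the unpaired coordinates. The transform is

$$\mathcal U=R_0O_0R_1O_1\cdots R_{d-1}O_{d-1},\tag{2}$$

and $\mathcal V$ is an independent copy. The $R_j$ are diagonal with independent entries $\exp(r/20)$, where $r$ is uniform on $[-1,1]$, as in [2, 7]. These entries have density $f(t)=10/t$ on $[e^{-1/20},e^{1/20}]$.

This is the semi-Parker transform as applied in Algorithm 1 of [7], where each layer scales before it mixes. Equation (3) of [7] lists the factors in the other order. Our results refer to (2), which puts a random diagonal next to $B$.

Norms are spectral or Euclidean unless marked otherwise. The letter $C$ denotes a large constant that depends only on $d$ and may change between occurrences. The constants $C_0$ and $C_1$ are absolute. Both transforms and their inverses have norm at most $C$.

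A *class* is a residue class of indices modulo $h$. The transform never mixes different classes. Thus, after reordering, $\mathcal U$ is a direct sum of independent stride-1 transforms $\mathcal U_c$ for $c\in[h]$, and likewise for $\mathcal V$.

Let $k_c$ be the number of elements of $[k]$ in class $c$. Define $n_c$ and $m_c$ in the same way, and let $p_c=m_c-n_c$. Then $p_c\ge\lfloor p/h\rfloor$, and

$$c<c'\quad\Longrightarrow\quad k_c-k_{c'}\in\{0,1\}\ \text{ and }\ n_c-n_{c'}\in\{0,1\}.\tag{3}$$

Within one class, the transform has full depth. The first statement of the next lemma is therefore known, but we include a short proof for the ordering (2).

**Lemma 1** (Cf. Parker's Theorem 3 [10] and Lemma 2 of [7]). *Let $\mathcal W$ be a transform (2) with stride 1 and size $\nu\le q$. For every set $\beta$ of $j$ rows, $\det\mathcal W[\beta,[j]]$ is a nonzero polynomial in the random entries. If $\nu=q$ and $\beta$ consists of the first or the last $j$ rows, then $\|\mathcal W[\beta,[j]]^{-1}\|\le C$ for every draw.*

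*Proof.* We use induction on $d$, the case $d=0$ being trivial. When $\nu=q$, we prove the first statement for any $j$ cyclically consecutive columns $\alpha$. Otherwise, $\alpha=[j]$.

Write $\mathcal W=(\mathcal W'\oplus\mathcal W'')R_{d-1}O_{d-1}$, where $\mathcal W'$ has size $\min(\nu,q/2)$ and $\mathcal W''$ may be empty. By the Binet–Cauchy theorem,

$$\det\mathcal W[\beta,\alpha]=\sum_\gamma\det(\mathcal W'\oplus\mathcal W'')[\beta,\gamma]\ \det R_{d-1}[\gamma,\gamma]\ \det O_{d-1}[\gamma,\alpha].$$

Different sets $\gamma$ give different monomials in $R_{d-1}$, so one nonzero term suffices.

Suppose that $\beta$ has $j'$ rows in $\mathcal W'$ and $j''$ rows in $\mathcal W''$. Form $\gamma$ by sending the first $j''$ elements of $\alpha$ to the second block and the rest to the first block, keeping their residues modulo $q/2$. No two collide, since $j',j''\le q/2$. So, up to reordering, $O_{d-1}[\gamma,\alpha]$ is a direct sum of nonzero scalars and orthogonal $2\times2$ blocks. Each of $\mathcal W'$ and $\mathcal W''$ receives cyclically consecutive columns, and these start at 0 if that block is truncated. By induction, the term is nonzero.

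For the second statement, only one $\gamma$ can contribute. If $j\le q/2$, it consists of the first $j$ positions of the block containing $\beta$. Otherwise, it consists of the block that $\beta$ fills and the first $j-q/2$ positions of the other block. By induction, the minor is a single monomial, so its magnitude is at least $1/C$. Cramer's rule gives the bound. ∎

## 4 Strong Nonsingularity after Padding

Let $M_k$ be the leading $k\times k$ submatrix of $\widehat B=\mathcal U^T(A\oplus P)\mathcal V$. GENP has no zero pivot exactly when every $M_k$ is nonsingular, in which case $\widehat B$ is called *strongly nonsingular*.

For a set $X$ of classes, write $k(X)=\sum_{c\in X}k_c$, and similarly $n(X)$, $p(X)$, and $m(X)$. We use Edmonds's theorem [6]: two matroids of rank $m$ on a set $E$, with rank functions $r_1$ and $r_2$, have a common basis if and only if $r_1(S)+r_2(E\setminus S)\ge m$ for all $S\subseteq E$.

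**Theorem 2** (Cf. Theorem 3 of [7]). *Let $A$ be nonsingular and $P=I_p$. Suppose that $p\ge h$, or that $p=h-1$ and $h$ divides $n$. Then $\widehat B$ is strongly nonsingular with probability 1.*

*Proof.* By the Binet–Cauchy theorem,

$$\det M_k=\sum_{\beta,\gamma}\det\mathcal U[\beta,[k]]\ \det B[\beta,\gamma]\ \det\mathcal V[\gamma,[k]].$$

Different pairs $(\beta,\gamma)$ give different monomials in the two diagonals next to $B$. By Lemma 1, it suffices to find $\beta$ and $\gamma$, each with $k_c$ elements in every class $c$, such that $\det B[\beta,\gamma]\ne0$. For $k\ge n$, take $\beta=\gamma=[k]$. So assume that $k<n$.

Consider two matroids on the columns of $[\,I_m\ \ B\,]$. The first is linear independence. The second is a partition matroid that allows, from class $c$, at most $m_c-k_c$ columns of $I_m$ and at most $k_c$ columns of $B$. A common basis gives the required pair, with $\beta$ the complement of its identity columns.

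It is enough to check Edmonds's condition when $S$ is a union of parts. Indeed, if $E\setminus S$ reaches the capacity of a part, then moving that whole part out of $S$ cannot increase the sum. Otherwise, moving the whole part into $S$ cannot increase it.

So let $S$ consist of the identity columns of the classes outside a set $\mathcal I$ and the columns of $B$ in a set of classes $\mathcal J$. Let $B_{\mathcal I\mathcal J}$ be the submatrix on these row and column classes. Then

$$r_1(S)=m-m(\mathcal I)+\operatorname{rank}B_{\mathcal I\mathcal J},\qquad r_2(E\setminus S)=m(\mathcal I)-k(\mathcal I)+k-k(\mathcal J).$$

Put $X=\mathcal I\cap\mathcal J$ and $Y=[h]\setminus(\mathcal I\cup\mathcal J)$. The condition becomes $\operatorname{rank}B_{\mathcal I\mathcal J}\ge k(X)-k(Y)$. The padding contributes $p(X)$ to this rank. Since $A$ is nonsingular, it contributes at least $n(\mathcal I)+n(\mathcal J)-n=n(X)-n(Y)$. Thus, it remains to prove

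$$k(X)-k(Y)\le p(X)+\max\{0,\,n(X)-n(Y)\}.\tag{4}$$

For all $x\in X$ and $y\in Y$, we have

$$k_x-k_y\le p_x\qquad\text{and}\qquad k_x-k_y\le p_x+n_x-n_y.$$

When $p_x\ge1$, both follow from (3). When $p_x=0$, the hypothesis forces $h\mid n$ and $x=h-1$, so $n_x=n_y$ and $k_x\le k_y$.

If $|X|\le|Y|$, match each $x$ with a different $y$ and sum the first inequality. If $|X|>|Y|$, match each $y$ with a different $x$, sum the second inequality, and use $k_x\le n_x$ for the unmatched $x$. Either way, (4) follows. ∎

The case $h=1$, $p=0$ recovers the theorem of Lindquist et al. At any depth $d\ge1$, we may instead take $p=h=\lceil n/(2^d-1)\rceil$. The next theorem shows that, for a given stride $h\ge3$, at most one row of this padding can be saved.

**Theorem 3.** *Let $h\ge3$. Suppose that $p\le h-2$, or that $p=h-1$ and $h$ divides $m$. Then there is a permutation matrix $A$ such that $\widehat B$ is not strongly nonsingular for any $P$ or any draw of the transforms.*

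*Proof.* The classes without padding are the residues of $n-1,\dots,n-(h-p)$. We claim that one of them, $x$, satisfies $n_x\le\sum_{y>x}n_y$.

Any $x\le h-3$ satisfies this, because the $n_c$ are positive and differ by at most one. If $p=h-1$ and $h\mid m$, then class 0 has no padding, so the claim holds. If $p\le h-2$ and all classes up to $h-3$ have padding, then $p=h-2$ and $h\mid n$. In that case, $x=h-2$ works.

Choose $A$ so that its rows in class $x$ have their nonzeros in classes greater than $x$. Row $x$ of $\widehat B$ is then supported on those classes. So the last row of $M_{x+1}$ is zero. ∎

Rewiring the layers can save only a constant factor. Any fixed arrangement of $d$ layers of $2\times2$ butterflies has at most $q$ nonzeros per column, in fixed positions. If $2q(p+1)\le n$, then the first $p+1$ columns of each transform touch at most $n/2$ indices of $A$. Some permutation matrix vanishes on the corresponding block, which gives $\operatorname{rank}M_{p+1}\le p$. Hence, every such transform needs $p>n/2^{d+1}-1$.

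## 5 Element Growth with Random Padding

Let $\widehat B^{(k)}$ be the Schur complement of $M_k$, with $\widehat B^{(0)}=\widehat B$. Define

$$\rho=\frac{\max_k\|\widehat B^{(k)}\|_{\max}}{\|\widehat B\|_{\max}},\qquad \chi=\|\widehat B\|\max_k\|M_k^{-1}\|,$$

with both infinite if some $M_k$ is singular. Thus, $\rho$ is the growth factor. These quantities satisfy

$$\frac{\chi}{Cm\operatorname{cond}(B)^2}\le\rho\le2m\chi.\tag{5}$$

The upper bound follows from the formula for a Schur complement. The lower bound follows from $M_k^{-1}=Z_{11}-Z_{12}\widehat B^{(k)}Z_{21}$, where $Z=\widehat B^{-1}$.

Throughout this section, assume that

$$2h\le p\le n,\qquad\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\tag{6}$$

and put $\varepsilon=p/(12n)$. Note that $\varepsilon\ge1/(6q)$.

Fix $k$. Let $U_A$ and $U_P$ be the first $n$ and last $p$ rows of $\mathcal U[[m],[k]]$, and define $V_A$ and $V_P$ likewise. Then $M_k=N+U_P^TPV_P$, where $N=U_A^TAV_A$. Most of the work is to bound the smallest singular value of the tall matrix

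$$F=\begin{bmatrix}N\\V_P\end{bmatrix},$$

which does not involve $P$. We sample a vector that $F$ maps to a short vector and count the large entries it produces next to $A$. We then show that a smoothed version of this count drops by a fixed fraction whenever the threshold is multiplied by $(C\kappa)^2$.

### 5.1 A Gaussian Test Vector

By Theorem 2, $F$ has full column rank with probability 1. Given the transforms, let $\xi$ be a centered Gaussian vector with covariance $(F^TF)^{-1}$.

Call the $2n$ diagonal positions next to $A$ *sites*. These are the first $n$ positions of $R_0$ in each of $\mathcal V$ and $\mathcal U$. Site $i$ has a random entry $t_i$, an input $u_i$, and an output $v_i$. A superscript $\circ$ marks a transform with $R_0$ removed, and superscripts $V$ and $U$ mark the two groups of sites. The inputs and outputs are defined by

$$u^V=V_A^\circ\xi,\qquad v_i=t_iu_i,\qquad u^U=Av^V,\tag{7}$$

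so that $N\xi=(U_A^\circ)^Tv^U$.

Write $u_i=a_i^T\xi$ and $\Delta=\det(F^TF)$. Given the transforms, $u_i$ has variance

$$\sigma_i^2=\frac{\det(F^TF+a_ia_i^T)-\Delta}{\Delta}.\tag{8}$$

Each random entry enters $F$ affinely, with a coefficient of rank at most one. The same holds when the row $a_i^T$ is appended to $F$. So, by the Binet–Cauchy theorem, the numerator and denominator of (8) have degree at most two in each entry.

We use the Remez inequality of Brudnyi and Ganzburg [3]. If $\Gamma$ is a polynomial of degree at most $D$ on a convex body $\mathcal K\subset\mathbb R^\nu$, and $E\subseteq\mathcal K$ has positive measure, then $\sup_{\mathcal K}|\Gamma|\le(4\nu|\mathcal K|/|E|)^D\sup_E|\Gamma|$.

A class has at most $2dq$ random entries in the two transforms together. Put $\theta=1/(8dq)$. Then every nonzero polynomial $\Gamma$ of degree at most two in each of these entries satisfies

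$$\Pr\bigl(|\Gamma|\le x\sup|\Gamma|\bigr)\le Cx^{2\theta}\qquad(x>0),\tag{9}$$

where the supremum is over the range of the entries.

Let $0<\eta\le1$. Call a class $c$ *regular* if, for all $j$, every $j\times j$ minor in the first $j$ columns of $\mathcal U_c^\circ$ and $\mathcal V_c^\circ$ has magnitude at least $\eta$. Call $t$ *interior* if $[t-\eta,t+\eta]$ lies in the support of $f$. A site $i$ is *good* if its class is regular and $t_i$ is interior, and *bad* otherwise. By Lemma 1 and (9), a class is irregular, or a site is bad, with probability at most $C\eta^{2\theta}$.

For a threshold $\lambda>0$, define

$$\phi_\lambda(x)=\min\{1,(|x|/\lambda)^\theta\},\qquad\psi_\lambda(x)=1-e^{-x^2/(2\lambda^2)}.$$

Note that $\psi_\lambda\le\phi_\lambda$.

**Lemma 4.** *There is an $\eta$ depending only on $d$ such that, for every site $i$ and every $\lambda>0$,*

$$\Pr(|u_i|>\lambda\text{ and }i\text{ is bad})\le\frac{\varepsilon}{64}\,\mathbb E\phi_\lambda(u_i).$$

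*Proof.* Condition on the entries outside the class of $i$, and write (8) as $\Gamma/\Delta$. If $\Gamma$ vanishes identically, there is nothing to prove. Otherwise, put $\bar\sigma^2=\sup\Gamma/\sup\Delta$ and write $u_i=\sigma_i\omega$, where $\omega$ is standard normal and independent of the entries.

Let $Z=\max(1,|\omega|)(\sup\Delta/\Delta)^{1/2}$. Then $Z\ge1$ and $|u_i|\le\bar\sigma Z$, so $\phi_\lambda(u_i)\le\phi_\lambda(\bar\sigma)Z^\theta$. By (9), $\mathbb EZ^{2\theta}\le C$. The Cauchy–Schwarz inequality therefore bounds the probability in the lemma by $C\eta^\theta\phi_\lambda(\bar\sigma)$.

On the other hand, (9) applied to $\Gamma$ gives $\sigma_i\ge\bar\sigma/C$ with probability at least $1/2$. Hence, $\mathbb E\phi_\lambda(u_i)\ge\phi_\lambda(\bar\sigma)/C$. These constants do not depend on $\eta$, and $\varepsilon\ge1/(6q)$, so a small enough $\eta$ works. ∎

We fix this $\eta$ from now on.

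### 5.2 Comparing Two Scales

The next lemma is the main estimate, and it holds for any centered Gaussian vector. Its bound is relative to the total weight $\mathbb EW$. This will let us avoid a union bound over the locations of the large entries.

**Lemma 5.** *Let $T\subseteq S$ be finite sets with $s=|S|\ge1$, and let $b\ge\lambda>0$ and $\Lambda\ge2$. Let $Y=((u_i)_{i\in S},(v_i)_{i\in T})$ be a centered Gaussian vector whose covariance has at most $\ell$ eigenvalues above $b^2$. Let $\Delta\ge0$ be a polynomial of degree at most two in each of the variables $t_i$, $i\in T$. With $t_i=v_i/u_i$, define*

$$W(Y)=\Delta(t)^{1/2}\prod_{i\in T}\frac{f(t_i)}{|u_i|}\prod_{i\in S}\psi_\lambda(u_i),$$

*and set $W=0$ if some $u_i=0$. Let $\mathcal X$ be the event that, for all $i\in T$, $t_i$ is interior and $|u_i|>3\Lambda b/\eta$. Then*

$$\mathbb E[W\mathbf 1_{\mathcal X}]\le C_1^s\,\Lambda^{\ell-s+3|S\setminus T|}\,\mathbb EW.$$

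*Proof.* Let $\zeta$ be an independent copy of $Y$, projected onto the eigenvectors with eigenvalues at most $b^2$. Let $\tau$ be independent and uniform on $[1/4,1/2]$, and put

$$Y'=Y/\Lambda+\tau\zeta.$$

We bound $\mathbb EW(Y')$ from both sides.

First, given $\tau$, the vector $Y'$ is centered Gaussian, and its covariance has the same eigenvectors as that of $Y$. At most $\ell$ eigenvalues are multiplied by $\Lambda^{-2}$. The others, at most $2s$ of them, are multiplied by $\Lambda^{-2}+\tau^2\in[1/16,1/2]$. Multiplying a variance by $x^2\le1$ increases a centered normal density by a factor of at most $1/x$ at every point. Therefore,

$$\mathbb EW(Y')\le16^s\Lambda^\ell\,\mathbb EW(Y).\tag{10}$$

Second, each coordinate of $\zeta$ has variance at most $b^2$. Šidák's inequality [14] states that $\Pr(\|\zeta\|_\infty\le b)\ge\prod_j\Pr(|\zeta_j|\le b)$ for every centered Gaussian vector. So $\|\zeta\|_\infty\le b$ with probability at least $0.68^{2s}\ge3^{-s}$. Fix such a $\zeta$, and fix $Y\in\mathcal X$ with $W(Y)>0$.

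Let $\tilde u_i$ and $\tilde v_i$ be the coordinates of $\Lambda Y'=Y+\Lambda\tau\zeta$, and let $\tilde t_i=\tilde v_i/\tilde u_i$. We compare the factors of $W(Y')$ with those of $W(Y)$.

- For $i\in T$, both coordinates move by at most $\eta|u_i|/6$. Hence, $5/6\le\tilde u_i/u_i\le7/6$ and $|\tilde t_i-t_i|\le\eta$. So $f(\tilde t_i)\ge f(t_i)/2$. Also, $|\tilde u_i|/\Lambda\ge\lambda$, so $\psi_\lambda(\tilde u_i/\Lambda)\ge1/3$. The product of the factors for $i$ is therefore multiplied by at least $\Lambda/7$.

- For $i\in S\setminus T$, write $\tilde u_i/u_i=1+\gamma_i\tau$. Concavity of $1-e^{-x}$ gives $\psi_\lambda(xy)\ge\min(1,x^2)\psi_\lambda(y)$. So the factor for $i$ is multiplied by at least $\Lambda^{-2}\min(1,|1+\gamma_i\tau|)^2$.

- The expression $\Delta(\tilde t)\prod_{i\in T}(\tilde u_i/u_i)^2$ is a polynomial in $\tau$ of degree at most $2|T|$, with value $\Delta(t)>0$ at zero. So it equals $\Delta(t)\prod_j(1+\gamma_j'\tau)$ for at most $2|T|$ complex numbers $\gamma_j'$. Thus, $\Delta^{1/2}$ is multiplied by at least $(6/7)^{|T|}\prod_j|1+\gamma_j'\tau|^{1/2}$.

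For every complex $\gamma$,

$$\mathbb E_\tau\ln\min(1,|1+\gamma\tau|)\ge-1-\ln8.$$

Indeed, if $|\gamma|\le1$, then $|1+\gamma\tau|\ge1/2$. Otherwise, $|1+\gamma\tau|\ge|\tau+\operatorname{Re}(1/\gamma)|$, and the resulting average is smallest when the zero is at the center of the interval.

Jensen's inequality now gives

$$\mathbb E_\tau W(Y')\ge e^{-7s}\Lambda^{|T|-2|S\setminus T|}\,W(Y).$$

Average over $Y$ and $\zeta$, and compare with (10). The lemma follows with $C_1=48e^7$. ∎

To apply Lemma 5, we need to bound $\ell$. This is where the second $h$ rows of padding are used. Put

$$\mu_-=\max_c\frac{k_c-p_c}{n_c},\qquad\mu_+=\min_c\frac{k_c}{n_c}.$$

Let $T\subseteq S$ be sets of sites, and fix all random entries except the $t_i$ with $i\in T$. Regard $z=(\xi,(v_i)_{i\in T})$ as free variables, keeping all relations in (7) except $v_i=t_iu_i$ for $i\in T$. Then $u$ and $v$ are linear in $z$. So

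$$Q(z)=\|(U_A^\circ)^Tv^U\|^2+\|V_P\xi\|^2+\lambda^{-2}\sum_{i\notin S}u_i^2\tag{11}$$

is a positive semidefinite quadratic form.

**Lemma 6.** *Suppose that $\mu_->0$, $\mu_+<1$, and $\lambda\ge1$, and that every site of $T$ lies in a regular class. Then $\|u\|^2+\|v\|^2\le(C\kappa\lambda)^2Q(z)$ on a subspace of codimension at most $(1-\varepsilon)|S|+|S\setminus T|$.*

*Proof.* We first show that $\mu_+-\mu_-\ge2\varepsilon$. Let $c$ attain $\mu_-$, let $c'$ attain $\mu_+$, and put $g=\lfloor p/h\rfloor\ge2$. We claim that

$$\mu_-\le(k_{c'}+1-g)/n_{c'}.$$

If $n_c\ge n_{c'}$, this follows from $0<k_c-p_c\le k_{c'}+1-g$. Otherwise, (3) gives $n_{c'}=n_c+1$ and $k_c\le k_{c'}$. Since $\mu_-\le1$, we then have $\mu_-\le(k_c-p_c+1)/(n_c+1)$, which proves the claim. Hence,

$$\mu_+-\mu_-\ge\frac{g-1}{n_{c'}}\ge\frac{p/(3h)}{2n/h}=2\varepsilon.$$

Let $s_V$ and $s_U$ count the sites of $S$ in the two groups. By (11), the parts of $u$ and $v$ outside $S$ each have norm at most $2\lambda\sqrt Q$. We control the other coordinates by imposing linear conditions in three steps.

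First, consider $u^V$ in a regular class $c$ that contains $j$ of the $s_V$ sites. The vector $\mathcal V_c^\circ[[m_c],[k_c]]\,\xi_c$ has norm at most $C$ times the norm of any $k_c$ of its coordinates. The form $Q$ already controls its $p_c$ padding coordinates and its $n_c-j$ coordinates outside $S$. So it suffices to set $\max(0,k_c-p_c-n_c+j)\le\mu_-j$ more coordinates to zero.

Second, consider $v^U$ in a regular class $c$ that contains $j$ of the $s_U$ sites. Any $k_c$ or fewer rows of $\mathcal U_c^\circ[[m_c],[k_c]]$ form a matrix with smallest singular value at least $1/C$. So any $k_c$ or fewer coordinates of $v^U$ in this class are controlled by the other coordinates and by this class's part of $(U_A^\circ)^Tv^U$. It suffices to set $\max(0,j-k_c)\le(1-\mu_+)j$ coordinates to zero.

In the irregular classes, set all coordinates of $u^V$ and $v^U$ in $S$ to zero. This takes at most $|S\setminus T|$ conditions. Summing squares over the classes gives $\|u^V\|,\|v^U\|\le C\lambda\sqrt Q$.

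Third, set to zero either all coordinates of $v^V$ in $S$ or all coordinates of $u^U$ in $S$, whichever are fewer. One of these two vectors then has norm at most $2\lambda\sqrt Q$. Since $u^U=Av^V$, both have norm at most $2\kappa\lambda\sqrt Q$. With $\mu=(\mu_-+\mu_+)/2$, this step takes $\min(s_V,s_U)\le(1-\mu)s_V+\mu s_U$ conditions.

In total, the number of conditions is at most

$$(1-\mu+\mu_-)s_V+(1-\mu_++\mu)s_U+|S\setminus T|\le(1-\varepsilon)|S|+|S\setminus T|.\qquad∎$$

### 5.3 The Growth Bound

**Lemma 7.** *Under (6), for every $1\le k\le m$ and every integer $j\ge1$,*

$$\Pr\bigl(\sigma_{\min}(F)<n^{-1/2}(C\kappa)^{-2j}\bigr)\le Cn\,e^{-\varepsilon j/32}.$$

*Proof.* First, suppose that $\mu_-\le0$ or $\mu_+\ge1$. By Lemma 1 and (9), with probability at least $1-Cne^{-2j}$, all minors in the definition of regularity have magnitude at least $x=e^{-j/\theta}$.

- If $\mu_-\le0$, then $k_c\le p_c$ for all $c$, so $\|V_P\xi\|\ge x\|\xi\|/C$.
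- If $\mu_+\ge1$, then $k_c\ge n_c$ for all $c$, so $\|U_A^Ty\|\ge x\|y\|/C$ for all $y$. This gives $\|F\xi\|\ge x\|\xi\|/(C\kappa)$.

The lemma follows in both cases. So assume that $\mu_->0$ and $\mu_+<1$.

Let $\lambda\ge1$. Given the transforms and $\xi$, mark each site $i$ independently with probability $\psi_\lambda(u_i)$. Let $\mathbf S$ be the set of marked sites. Let $b=C\kappa\lambda$ be the bound in Lemma 6, and put $\Lambda=(4C_1)^{12q}$. Choose $K=C\kappa$, independent of $\lambda$, so that

$$K\lambda\ge3\Lambda b/\eta\qquad\text{and}\qquad e^{-K^2/2}+K^{-\theta}\le\varepsilon/64.$$

Let $\mathbf T$ be the set of good, marked sites with $|u_i|>K\lambda$.

Fix $T\subseteq S$ with $s=|S|\ge1$ and $|S\setminus T|\le\varepsilon s/8$. We claim that

$$\Pr(\mathbf S=S,\ \mathbf T=T)\le4^{-s}\Pr(\mathbf S=S).\tag{12}$$

Condition on all random entries except the $t_i$ with $i\in T$. This determines which classes are regular. We may assume that the classes meeting $T$ are regular, since otherwise the left side is zero. The conditional probability of $\mathbf S=S$ is

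$$(2\pi)^{-k/2}\int\Delta^{1/2}e^{-\|F\xi\|^2/2}\prod_{i\in T}f(t_i)\prod_{i\in S}\psi_\lambda(u_i)\prod_{i\notin S}e^{-u_i^2/(2\lambda^2)}\,dt_T\,d\xi.$$

Replace $t_i$ by $v_i=t_iu_i$ for each $i\in T$. By (7), this change of variables is triangular, with Jacobian $\prod_{i\in T}|u_i|$. It is invertible where these $u_i$ are nonzero, and the integrand vanishes elsewhere. So the integral equals

$$(2\pi)^{-k/2}\int W(Y(z))\,e^{-Q(z)/2}\,dz,$$

with $Y$ and $W$ as in Lemma 5 and $Q$ as in (11). The conditional probability of $\mathbf S=S$ and $\mathbf T=T$ is at most the same integral restricted to $\mathcal X$.

For $x>0$, give $z$ the Gaussian density proportional to $\exp(-(Q(z)+x\|z\|^2)/2)$. By Lemma 6 and the Courant–Fischer theorem, the covariance of $Y(z)$ has at most $(1-\varepsilon)s+|S\setminus T|$ eigenvalues above $b^2$. So Lemma 5 bounds the restricted integral by the full integral times

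$$C_1^s\Lambda^{-\varepsilon s+4|S\setminus T|}\le(C_1\Lambda^{-\varepsilon/2})^s\le4^{-s}.$$

Let $x\to0$ by monotone convergence, and remove the conditioning. This proves (12).

There are at most $2^s$ choices of $T$. So, given $\mathbf S=S\neq\emptyset$, we have $|S\setminus\mathbf T|>\varepsilon s/8$ with probability at least $1/2$. With $\Phi(\lambda)=\sum_i\mathbb E\phi_\lambda(u_i)$, it follows that

$$\mathbb E|\mathbf T|\le(1-\varepsilon/16)\,\mathbb E|\mathbf S|\le(1-\varepsilon/16)\,\Phi(\lambda).$$

A site with $|u_i|>K\lambda$ is in $\mathbf T$, is bad, or is unmarked. Thus, by Lemma 4,

$$\sum_i\Pr(|u_i|>K\lambda)\le\Bigl(1-\frac{\varepsilon}{16}+\frac{\varepsilon}{64}+e^{-K^2/2}\Bigr)\Phi(\lambda).$$

Furthermore, $\phi_{K^2\lambda}(x)\le\mathbf 1_{|x|>K\lambda}+K^{-\theta}\phi_\lambda(x)$. Together, these give

$$\Phi(K^2\lambda)\le(1-\varepsilon/32)\,\Phi(\lambda).$$

Since $\Phi(1)\le2n$, we obtain $\Phi(K^{2j})\le2ne^{-\varepsilon j/32}$.

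Finally, a centered normal variable exceeds its standard deviation in magnitude with probability above $1/4$. So all $\sigma_i\le K^{2j}$, except with probability at most $8ne^{-\varepsilon j/32}$. For such transforms, using $\mathbb E_\xi\|F\xi\|^2=k\le2n$,

$$\sigma_{\min}(F)^{-2}\le\mathbb E_\xi\|\xi\|^2\le C\,\mathbb E_\xi\bigl(\|u^V\|^2+\|V_P\xi\|^2\bigr)\le CnK^{4j}.\qquad∎$$

**Theorem 8.** *Let $2h\le p\le n$, $\|A\|\le1$, and $\|A^{-1}\|\le\kappa$. Let $P=I_p+G$, where the entries of $G$ are uniform on $[-\frac1{2p},\frac1{2p}]$ and independent of each other and of the transforms. Then, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\max(\rho,\chi)\le(Cn/\delta)^{C_0(n/p)\ln(C\kappa)}.$$

*Proof.* Since $\|G\|\le1/2$, we have $\|P\|,\|P^{-1}\|\le2$. Let $F'=\left[\begin{smallmatrix}N^T\\U_P\end{smallmatrix}\right]$. Lemma 7 also applies to $F'$, by transposing $A$ and exchanging the transforms. Take

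$$j=\lceil384(n/p)\ln(8Cn^2/\delta)\rceil,\qquad\sigma=n^{-1/2}(C\kappa)^{-2j}.$$

With probability at least $1-\delta/2$, both $F$ and $F'$ have smallest singular value at least $\sigma$ for every $k$.

By Theorem 2, for almost all transforms, $\det M_k$ is a nonzero polynomial in $G$. So $X=M_k^{-1}$ exists with probability 1. Each entry of $V_PXU_P^T$ is the derivative of $\ln|\det M_k|$ with respect to one entry $G_{ab}$. The determinant is affine in $G_{ab}$. So, given everything else, this derivative is either zero or $1/(G_{ab}-g)$ for some fixed $g$. Its magnitude exceeds $x$ with probability at most $2p/x$.

Take $x=8n^4/\delta$ and sum over the $p^2$ entries and the $m$ values of $k$. With probability at least $1-\delta/2$, we get $\|V_PXU_P^T\|\le8n^5/\delta$ for every $k$.

Suppose that both events hold. From $NX=I-U_P^TPV_PX$, we get

$$\sigma\|XU_P^T\|\le\|FXU_P^T\|\le Cn^5/\delta.$$

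Then, from $XN=I-XU_P^TPV_P$, we get

$$\sigma\|X\|\le\|X(F')^T\|\le Cn^5/(\delta\sigma).$$

Hence, $\chi\le Cn^6\delta^{-1}(C\kappa)^{4j}$. The theorem follows from the choice of $j$ and (5). ∎

## 6 Limits of the Padded Solver

Theorem 8 uses twice as much padding as Theorem 2, its exponent grows with $(n/p)\ln\kappa$, and its padding is random. We now show that the first two features are necessary and that the plain identity cannot replace the random block.

Throughout this section, $m=qh$, so no layer is truncated. The bounds hold for every draw of the transforms, so drawing new random entries does not help.

**Lemma 9.** *Let $r=q/2$ and $\kappa\ge1$. Suppose that $w\ge2$ consecutive classes each have exactly $g$ padding indices, where $1\le g<r$. Define*

$$a_0=2,\qquad b_\ell=\Bigl\lceil\frac{r\,a_\ell}{r-g+1}\Bigr\rceil,\qquad a_{\ell+1}=\Bigl\lceil\frac{(r-1)\,b_\ell}{r-g}\Bigr\rceil.$$

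*Let $D\ge1$ be an integer such that $1+\sum_{\ell=1}^Da_\ell$ and $\sum_{\ell=0}^{D-1}b_\ell$ are at most $w/2$. Then there is a matrix $A$ with one nonzero per row and column, $\|A\|=1$, and $\|A^{-1}\|\le\kappa$, such that $\chi\ge(\kappa/C)^D/C$ for every $P$ and every draw.*

*Proof.* Choose $k$ so that $k_c=r$ in the first $\lfloor w/2\rfloor$ of these classes and $k_c=r-1$ in the rest. Call these the column classes and the row classes, respectively. Each contains $2r-g$ indices of $A$, which we label as follows.

- In a column class, the first $r$ are *light* and the last $r-g$ are *heavy*.
- In a row class, the first $r-1$ are *heavy* and the last $r-g+1$ are *light*.

Arrange distinct classes in levels. Level 0 has one column class, in which all $2r-g\le ra_0$ indices are relabeled light. Level $\ell$ has $a_\ell$ column classes for $1\le\ell\le D$ and $b_\ell$ row classes for $0\le\ell<D$.

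For each $\ell<D$, match the light columns of level $\ell$ to distinct light rows of level $\ell$, and put $1/\kappa$ in these positions of $A$. Also match the heavy rows of level $\ell$ to distinct heavy columns of level $\ell+1$, and put 1 in these positions. The recurrence leaves enough room for both matchings. Match all remaining rows and columns arbitrarily, with entries 1.

We now build an approximate null vector. Let $U=\mathcal U[[m],[k]]$ and $V=\mathcal V[[m],[k]]$. We choose vectors $x_0,\dots,x_D$ in the range of $V$, where $x_\ell$ vanishes on the padding and is supported on the column classes of level $\ell$. Since $r>g$, there is such an $x_0$ with norm 1.

Given $x_\ell$, let $x_\ell'$ be its light part. For $\ell<D$, the vector $Bx_\ell'$ lies on the light rows of level $\ell$ and has norm at most $\|x_\ell\|/\kappa$. Apply Lemma 1 to the first $r-1$ rows of each row class. This gives a vector $y_\ell$ on the heavy rows of level $\ell$ with

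$$U^T(Bx_\ell'+y_\ell)=0,\qquad\|y_\ell\|\le C\|x_\ell\|/\kappa.$$

In a column class, the heavy and padding indices together are the last $r$ indices. So Lemma 1 also gives an $x_{\ell+1}$ that vanishes on the padding, has a heavy part that $B$ maps to $y_\ell$, and satisfies $\|x_{\ell+1}\|\le C\|y_\ell\|$.

Write $\sum_\ell x_\ell=V\xi$. The supports are disjoint, so $\|\xi\|\ge1/C$. In $M_k\xi=U^TB\sum_\ell x_\ell$, everything cancels except $U^TBx_D'$. This vector does not involve $P$ and has norm at most $C(C/\kappa)^D$. Since $\|\widehat B\|\ge1/C$, the lemma follows. ∎

**Theorem 10.** *Let $d\ge2$, $m=2^dh$, and $\kappa\ge C$. Suppose that $p$ lies in one of the two ranges below, and put*

$$L=\begin{cases}\dfrac{2h-p}{4}-2&\text{if }h\le p<2h,\\[2ex]\dfrac{n}{12p}\ln n-C&\text{if }2h\le p\le n/3.\end{cases}$$

*Then there is a matrix $A$ with $\|A\|=1$ and $\|A^{-1}\|\le\kappa$ such that, for every nonsingular $P$ and every draw of the transforms,*

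$$\rho\ge\frac{(\kappa/C)^L}{Cm\operatorname{cond}(A\oplus P)^2}.$$

*Proof.* If $L\le0$, the claim follows from $\rho\ge1$. Otherwise, by (5), it suffices to apply Lemma 9 with some $D\ge L$.

In the first range, $w=2h-p$ consecutive classes have $g=1$. Then $a_\ell=b_\ell=2$ for all $\ell$, and we may take $D=\lfloor(w-2)/4\rfloor$.

In the second range, $p\le m/4$. Each of the values $\lfloor p/h\rfloor$ and $\lceil p/h\rceil$ is taken by $p_c$ on an interval of classes. So $w\ge h/2$ consecutive classes share a value $g\le\min\{q/4,\,3p/(2h)\}$.

Put $\varrho=r/(r-g)$. Then $b_\ell\le\varrho a_\ell+1$ and $a_{\ell+1}\le\varrho b_\ell+1$. Since $1+1/r\le\varrho\le2$, both sums in Lemma 9 are at most $C\varrho^{2D}$. Furthermore,

$$\ln\varrho\le\frac g{r-g}\le\frac{4g}q\le\frac{6p}m.$$

Because $w\ge n/(2q)$ and $m/p\le q$, we may take $D\ge\frac{n}{12p}\ln n-C$. ∎

**Corollary 11.** *Let $m=2^dh$ and $2h\le p\le n/3$, and let $n$ and $\kappa$ be large enough in terms of $d$. Consider all rules, possibly random, for choosing $P$ with $\|P\|,\|P^{-1}\|\le2$. For the best rule, the largest median growth factor over matrices with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$ is*

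$$n^{\Theta((n/p)\ln\kappa)},$$

*where the implied constants are absolute. The lower bound holds even if $P$ depends on $A$, $\mathcal U$, and $\mathcal V$.*

*Proof.* The upper bound is Theorem 8 with $\delta=1/3$. For the lower bound, use Theorem 10 with $\operatorname{cond}(A\oplus P)\le4\kappa$ and $\kappa/C\ge\sqrt\kappa$. For large $n$ and $\kappa$, this gives $\rho\ge n^{(n/(48p))\ln\kappa}$. ∎

Finally, Theorem 8 fails for $G=0$, even when $A$ is orthogonal. Let $d\ge3$, $h\ge2$, $p=2h$, and $P=I_p$. Let $A$ be the cyclic shift $Ae_i=e_{(i+1)\bmod n}$. The first columns of $\mathcal U_c$ and $\mathcal V_c$ have positive entries between $q^{-1/2}e^{-d/20}$ and $q^{-1/2}e^{d/20}$. So $M_{h-1}$ is lower bidiagonal, with

$$0<M_{h-1}[c,c]\le\frac2q\,e^{d/10},\qquad M_{h-1}[c+1,c]\ge\frac{q-2}q\,e^{-d/10}.$$

The ratio of these bounds is $(2^{d-1}-1)e^{-d/5}>1.6$. Thus, the lower left entry of $M_{h-1}^{-1}$ has magnitude at least $1.6^{h-2}$. By (5), $\rho\ge1.6^h/(Cm)$ for every draw.

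## 7 Conclusions

We have determined how far the depth in the theorem of Lindquist et al. can be reduced, and at what cost in padding. The key observation is that a shallow transform fixes how many pivots each residue class must supply, and the padding supplies the pivots that $A$ cannot. One padding index per class prevents zero pivots. Two per class, with a random perturbation, give polynomial growth on well-conditioned matrices. Thus, truncation removes the need to pad for alignment, but a worst-case guarantee at constant depth still requires padding a constant fraction of the matrix.

Several questions remain. First, our constants are much too large to certify a double-precision solve, and we have not tested the perturbed padding experimentally. Second, the growth lower bounds assume $m=2^dh$, and the optimal exponent is established only for $p\le n/3$ and large $\kappa$. Third, Theorem 8 answers the growth question of [7] only for padded matrices, and says nothing about unpadded full-depth transforms. Finally, symmetric indefinite solvers take $\mathcal U=\mathcal V$, whereas our upper bounds rely on the independence of the two transforms.
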